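\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\alg}[1]{\textup{\texttt{#1}}}

\title{Two short trails to the same summit:\\ A simple proof of sample-efficient Monte-Carlo planning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
You have a simulator of a discounted Markov decision process, and you need the optimal value of one state. Grill, Valko, and Munos promise that your bill depends only on the near-optimal part of the planning tree, whether the next states are finitely or infinitely many. You would like to check that promise in one sitting. We prove their three guarantees, with their measures of difficulty, for a new planner built to be easy to analyze. The proof uses only the inequalities of Hoeffding, Chebyshev, and Jensen, and it gives sharper bounds. In the finite case, the $o(1)$ leaves the exponent. In the infinite case, $\eps^{-2-d}$ becomes $\eps^{-2}$ for $d<1$ and $\eps^{-2-o(1)}$ for every finite $d$.
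\end{abstract}

\section{Introduction}

We study how many calls to a \emph{generative model} (oracle) are needed to estimate the optimal value of one state of a Markov decision process (MDP). The discount factor is $\gamma\in(0,1)$, each state has at most $K$ actions, and each action has at most $N\le\infty$ next states. Let $\eps$ be the accuracy, $\delta$ the risk, and $\Lambda=\log(1/\eps)+\log(1/\delta)$.

The main result of Grill, Valko, and Munos \cite{gvm} is a single planner with three guarantees. They involve two measures $\kappa$ and $d$ of the quantity of near-optimal nodes, and the planner is told none of $N$, $\kappa$, $d$.
\begin{enumerate}
\item[(G1)] In every MDP, the error exceeds $\eps$ with probability less than $\delta$.
\item[(G2)] If $N<\infty$ and $\beta=\log(N\kappa)/\log(1/\gamma)$, then with probability $1-\delta$ the number of calls is $O(\eps^{-\max(2,\beta+o(1))}\Lambda^\alpha)$, where $\alpha=5$ if $\beta\ge2$ and $\alpha=3$ otherwise.
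\item[(G3)] If $d<\infty$, the expected number of calls is $O(\eps^{-2-d}\Lambda^3)$, even for $N=\infty$.
\end{enumerate}
We give a short, self-contained proof that such a planner exists.

\subsection{Related work}

Sparse sampling \cite{kmn} was the first planner whose cost does not depend on the number of states, and Walsh et al.\ \cite{wgl} added pruning to it. For finite $N$, problem-dependent bounds are known for \alg{StOP} \cite{skm} and \alg{MDP-GapE} \cite{gape}, in terms of other measures of difficulty.

The closest work is \alg{TrailBlazer} \cite{gvm}, whose analysis is the only argument for (G1)--(G3) that we know of. Besides its definitions, we take two ideas from it: nodes can store what they have computed, and a single sample can pass through a node whose best action is clear. The pruning rule is successive elimination \cite{emm}, and confidence is boosted by the usual median trick \cite{jvv}.

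For the infinite case we use multilevel Monte Carlo \cite{heinrich,giles}. Beck et al.\ \cite{bjkk} applied it recursively to Bellman equations and obtained a polynomial worst-case cost. Belomestny \cite{bel} builds on their scheme for Lipschitz models. Neither bound adapts to the near-optimal nodes. Syed and Wang \cite{sw} treat a fixed number of nested expectations, and Giles and Haji-Ali \cite{gh} refine an inner estimate only when a decision is close. Dickmann and Schweizer \cite{ds} compare two stopping rules by spending extra samples only where the rules disagree. Our estimator \eqref{eq:D} is a recursive form of their idea.

\subsection{Our contributions}

Our planner, \alg{Tandem}, runs two small planners side by side, so that the finite and the infinite analysis never meet.

\textbf{Finite number of next states.} Sparse sampling with pruning and a table of stored values already gives (G2), without the $o(1)$. The proof is one union bound, one induction, and one geometric sum.

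\textbf{Infinite number of next states.} A multilevel planner with no memory gives (G3) in a stronger form. Its expected cost is $O(\eps^{-2}\log(1/\delta))$ if $d<1$, and $O(\eps^{-2-\eta}\log(1/\delta))$ for every $\eta>0$ if $d<\infty$.

We prove the guarantees for \alg{Tandem}, not for the pseudocode of \alg{TrailBlazer}. Section~\ref{sec:why} explains why (G3) calls for a change of planner.

\section{The algorithm}

\paragraph{The objective}
The planning tree alternates \alg{MAX} and \alg{AVG} nodes. We call a \alg{MAX} node $x$ of depth $2j$ a \emph{state at step $j$}, and write its children as pairs $(x,a)$. The root is a state $x_0$. One oracle call at $(x,a)$ returns an independent sample of either the reward or the next state. Let $r(x,a)$ be the mean reward and $Pg(x,a)$ the mean of a function $g$ at the next state, all data being measurable. The values satisfy
\[
Q(x,a)=r(x,a)+\gamma PV(x,a),\qquad V(x)=\max_a Q(x,a).
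\]
The goal is to estimate $V(x_0)$. The \emph{cost} of a procedure is its number of oracle calls.

In \cite{gvm} the rewards lie in $[0,1]$. We multiply them, and $\eps$, by $1-\gamma$, so that \emph{rewards lie in $[0,1-\gamma]$ and values in $[0,1]$}. This changes only constants. We take $\eps,\delta\in(0,1/2]$ and let $H$ be the least integer with $4\gamma^H\le\eps$. The letter $C$ denotes constants that may depend on the MDP, but not on $\eps$, $\delta$, the node, or the level.

\subsection{Description of the algorithm}

Both planners work in \emph{levels}, level $l$ aiming at an error of order $\gamma^l$. Given estimates $\tQ$ on a set $B$ of actions, both discard actions by the rule
\[
\alg{Prune}_l(B,\tQ)=\Big\{a\in B:\ \tQ(a)\ge\max_{b\in B}\tQ(b)-6\gamma^l\Big\}.
\]

\paragraph{\alg{Cairn}, the planner with memory:}
Start a global counter at $t=0$. Let $B_1(x)$ be the set of all actions at $x$, and let $\alg{Value}(x,0)=0$. For $m\ge1$, $\alg{Value}(x,m)$ returns its stored result if it has one. Otherwise it proceeds as follows.
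\begin{enumerate}
\item Call $\alg{Value}(x,m-1)$, so that $B_m(x)$ is available.
\item For each $a\in B_m(x)$, increase $t$ by one, draw a \emph{batch} of $M=\lceil H^2\gamma^{-2m}\log(4t/\delta)\rceil$ fresh rewards $r_i$ and next states $y_i$ at $(x,a)$, and set
\[
\tQ(a)=\frac1M\sum_{i=1}^M\big(r_i+\gamma\,\alg{Value}(y_i,m-1)\big).
\]
\item Set $B_{m+1}(x)=\alg{Prune}_m(B_m(x),\tQ)$. Store and return $\max_{a\in B_m(x)}\tQ(a)$.
\end{enumerate}
\alg{Cairn} outputs $\alg{Value}(x_0,H)$.

\paragraph{\alg{Switchback}, the planner without memory:}
Here every call uses fresh samples. Put
\[
s_m=40m\gamma^{m-1},\qquad \sigma_m=\frac{\gamma^m}{6m^2},\qquad p_m=\sigma_m^2e^{-m^3}.
\]
For random procedures $Z_1,Z_2,\dots$, define the multilevel sum
\[
\alg{Sum}(Z,m,\sigma)=\sum_{k=1}^m\Big(\text{average of $\lceil 8k^2s_k^2/\sigma^2\rceil$ calls to $Z_k$}\Big).
\]
At an \alg{AVG} node, $Y_1(x,a)$ returns a reward sample. For $m\ge2$, $Y_m(x,a)$ draws a next state $y$ and returns $\gamma D_{m-1}(y)$, with $D$ defined below. We write $\hQ_m(x,a)=\alg{Sum}(Y(x,a),m,\sigma_m)$.

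At a \alg{MAX} node, $\alg{Select}_m(x)$ starts with the set $B$ of all actions and runs the following stage for $l=1,\dots,m$.
\begin{enumerate}
\item If $|B|=1$, stop and return its element.
\item For each $a\in B$, let $\tQ(a)$ be the median of $\lceil8\log(Km/p_m)\rceil$ calls to $\hQ_l(x,a)$.
\item Replace $B$ by $\alg{Prune}_l(B,\tQ)$.
\end{enumerate}
After stage $m$, it returns an action of $B$ with the largest $\tQ$.

Finally, $D_1(x)=Y_1(x,\alg{Select}_1(x))$. For $m\ge2$, $D_m(x)$ draws $a=\alg{Select}_m(x)$ and $b=\alg{Select}_{m-1}(x)$ and returns
\begin{equation}\label{eq:D}
D_m(x)=\begin{cases}
Y_m(x,a)&\text{if }a=b,\\
Y_m(x,a)+\hQ_{m-1}(x,a)-\hQ_{m-1}(x,b)&\text{if }a\ne b.
\end{cases}
\end{equation}
\alg{Switchback} outputs the median of $\lceil8\log(3/\delta)\rceil$ calls to $\alg{Sum}(D(x_0),H,\eps/2)$.

\paragraph{\alg{Tandem}:}
Both planners terminate, since the level drops at every transition. \alg{Tandem} grants them one oracle call each in turn and returns the first answer it receives. Its cost $n(\eps,\delta)$ is therefore at most one plus twice the smaller of their two costs.

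\section{Key ideas}

\subsection{Keeping memory and independence apart}
Stored results make the finite case cheap, but they make estimates dependent. Averaging many noisy estimates makes the infinite case cheap, but it needs independence. We never use the two together. For \alg{Cairn}, we apply concentration only to the \emph{true} values of the sampled states. For \alg{Switchback}, all calls are independent given their arguments, so two moments suffice.

\subsection{Paying only for disagreement}
Consider the policy that plays $\alg{Select}_m$, then $\alg{Select}_{m-1}$, and so on for $m$ steps. Its value $w_m$ is within $2\gamma^m$ of $V$, and $D_m$ is an unbiased estimate of $w_m-w_{m-1}$. While the two policies agree, $D_m$ follows a single trajectory. When they disagree, both actions are nearly optimal, so the correction in \eqref{eq:D} is small.

\subsection{Close calls are few}
Along a path, the sample sizes of nested multilevel sums telescope. Each node with a small gap then costs only a further factor polynomial in the level. The definition of $d$ charges at least $\gamma^{-U^2}$ for $U$ such nodes, which easily absorbs $U$ polynomial factors.

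\section{\alg{Tandem} is accurate and frugal: consistency and sample complexity}

The first result is (G1). It needs no assumption on $N$, $\kappa$, or $d$.

\begin{theorem}\label{thm:cons}
The output $\widehat V$ of \alg{Tandem} satisfies $\mathbb P\big[|\widehat V-V(x_0)|>\eps\big]<\delta$.
\end{theorem}

\subsection{Definition of the problem difficulty}

We restate the definitions of \cite{gvm} in our units. Their depths $h$ and $h'$ are our $2j$ and $2i$. The \emph{gap} $\Delta(x)$ is the difference between the two largest action values at $x$, and is $\infty$ if there is only one action.

\begin{definition}
A state $x_j$, reached by the path $x_0,a_0,\dots,x_{j-1},a_{j-1}$, is \emph{near-optimal} if
\[
V(x_i)-Q(x_i,a_i)\le16\gamma^{j-i-1}\quad\text{for all }i<j.
\]
The set of near-optimal states at step $j$ is $\cN_{2j}$. The \emph{weight} of $x_j$ is
\[
\omega(x_j)=\prod_{i<j\,:\ \Delta(x_i)<16\gamma^{j-i-1}}\gamma^{-2(j-i)}.
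\]
\end{definition}

\subsection{Sample complexity in the finite case}

\begin{definition}
A number $\kappa\in[1,K]$ is \emph{admissible} if $|\cN_{2j}|\le C(N\kappa)^j$ for some $C$ and all $j$.
\end{definition}

\begin{theorem}\label{thm:fin}
Let $N<\infty$, let $\kappa$ be admissible, and let $\beta=\log(N\kappa)/\log(1/\gamma)$. With probability at least $1-\delta$,
\[
n(\eps,\delta)\le C\,\eps^{-\max(2,\beta)}\Lambda^\alpha,
\]
where $\alpha=4$ if $\beta=2$ and $\alpha=3$ otherwise.
\end{theorem}

The $\kappa$ of \cite{gvm} is the smallest admissible number, so this gives (G2). If that infimum is not attained, approaching it from above gives (G2) with its $o(1)$.

\subsection{Sample complexity in the infinite case}

Starting from the root, keep every action and draw one transition at each \alg{AVG} node reached. Let $T_j$ be the set of states at step $j$ of this random subtree.

\begin{definition}
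A finite number $d\ge0$ is \emph{admissible} if, for some $C$ and all $j\ge1$,
\begin{equation}\label{eq:d}
\E\sum_{z\in T_j\cap\cN_{2j}}\omega(z)\le C\gamma^{-2dj}.
\end{equation}
\end{definition}

In \cite{gvm}, the sum is written as $K^j$ times the term of a uniformly chosen $z\in T_j$. Each factor of $\omega$ is also multiplied there by a number $\xi$, and the bound is required for every $\xi$. We need only $\xi=1$, so their $d$ is admissible when it is finite.

\begin{theorem}\label{thm:inf}
If some $d$ is admissible, then for every $\eta>0$ there is a constant $C_\eta$ such that
\[
\E\,n(\eps,\delta)\le C_\eta\,\eps^{-2-\eta}\log(1/\delta).
\]
If some $d<1$ is admissible, this also holds with $\eta=0$.
\end{theorem}

To obtain (G3), take $\eta=0$ when $d<1$ and $\eta=1$ otherwise. This also covers the case where the $d$ of \cite{gvm} is an infimum that is not attained.

\section{Discussion}

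\subsection{On the change of planner}\label{sec:why}
The following observation is not used in the proofs. Take $K=2$ and atomless transitions. Both actions pay $0$ at steps $0$, $1$, and $2$. From then on, one pays the maximal reward and the other pays $0$. The first three gaps vanish and the later ones equal a positive constant. For every fixed $\xi>0$, the left side of \eqref{eq:d} is then of order $\gamma^{-6j}$. So $d=3$, and (G3) allows $O(\eps^{-5}\Lambda^3)$ calls.

Now consider a run of \alg{TrailBlazer} in which no optimal action is discarded. A tied \alg{MAX} node called with a small accuracy $e$ leaves its loop only when a confidence width has dropped to $e$. By then one of its children has drawn $\Omega(e^{-2})$ distinct next states and called each with accuracy at most $e/\gamma$. Three nested ties therefore cost $\Omega(\eps^{-6})$ calls on such a run. The multilevel sum avoids this multiplication.

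\subsection{Comparison of the two analyses}
The analysis in \cite{gvm} carries a moment generating function up the tree, conditioned on nested confidence events, for estimates that reuse samples adaptively. It also tracks two precision parameters and a tuned slack factor. None of this is needed here: each recursion is indexed by one integer level, and no expectation is conditioned on a confidence event. We have not tried to make the constants small, and we make no claim of practical efficiency.

\appendix

\section{Additional notation and two elementary facts}

Fix an optimal action $a^\star=a^\star(x)$ at each state. For $l\ge1$, let
\[
A_l(x)=\{a:\ V(x)-Q(x,a)<16\gamma^{l-1}\}.
\]
These sets contain $a^\star$ and shrink as $l$ grows, and $A_1(x)$ contains every action. A state $x_j$ is near-optimal whenever $a_i\in A_{j-i}(x_i)$ for all $i<j$. Step $i$ contributes a factor to $\omega(x_j)$ exactly when $|A_{j-i}(x_i)|\ge2$.

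We write $\|Z\|=(\E Z^2)^{1/2}$. Hoeffding's inequality says that an average of $M$ independent variables in $[0,1]$ exceeds its mean by $u$ or more with probability at most $e^{-2Mu^2}$, and likewise from below.

\begin{lemma}\label{lem:prune}
If $a^\star\in B$ and $|\tQ(a)-Q(x,a)|\le3\gamma^l$ for all $a\in B$, then $a^\star\in\alg{Prune}_l(B,\tQ)\subseteq A_{l+1}(x)$.
\end{lemma}
\begin{proof}
We have $\tQ(a^\star)\ge V(x)-3\gamma^l\ge\max_B\tQ-6\gamma^l$. Any surviving action $a$ has $Q(x,a)\ge\tQ(a^\star)-9\gamma^l\ge V(x)-12\gamma^l$.
\end{proof}

\begin{lemma}\label{lem:sum}
If $\|Z_k\|\le s_k$ for $k\le m$, then $\alg{Sum}(Z,m,\sigma)$ has mean $\sum_{k\le m}\E Z_k$ and variance at most $\sigma^2/4$. The median of $\lceil8\log(1/p)\rceil$ calls to it is within $\sigma$ of that mean with probability at least $1-p$.
\end{lemma}
\begin{proof}
The variance is at most $\sum_k\sigma^2/(8k^2)\le\sigma^2/4$. By Chebyshev's inequality, one call misses by more than $\sigma$ with probability at most $1/4$. The median of $R$ calls misses only if at least half of them do, which has probability at most $e^{-R/8}$ by Hoeffding's inequality.
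\end{proof}

\section{Consistency}

\begin{lemma}[\alg{Cairn}]\label{lem:cairn}
With probability at least $1-\delta/3$, every computed $\alg{Value}(x,m)$ is within $(1+m/H)\gamma^m$ of $V(x)$, and $a^\star\in B_{m+1}(x)\subseteq A_{m+1}(x)$.
\end{lemma}
\begin{proof}
Given the past, the variables $r_i+\gamma V(y_i)$ of batch $t$ are independent, lie in $[0,1]$, and have mean $Q(x,a)$. Their average misses $Q(x,a)$ by more than $\gamma^m/H$ with probability at most $2(\delta/4t)^2$. These probabilities sum to less than $\delta/3$.

Assume that no batch misses, and use induction on $m\le H$. The case $m=0$ is trivial. At level $m\ge1$,
\[
|\tQ(a)-Q(x,a)|\le\frac{\gamma^m}{H}+\gamma\Big(1+\frac{m-1}{H}\Big)\gamma^{m-1}=\Big(1+\frac mH\Big)\gamma^m\le2\gamma^m.
\]
Since $a^\star\in B_m(x)$, the largest estimate is within $(1+m/H)\gamma^m$ of $V(x)$. Lemma~\ref{lem:prune} gives the claim about $B_{m+1}(x)$.
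\end{proof}

For \alg{Switchback}, define deterministic functions by $q_0=w_0=0$ and
\[
q_m=r+\gamma Pw_{m-1},\qquad w_m(x)=\E\,q_m\big(x,\alg{Select}_m(x)\big).
\]
By induction, $0\le q_m\le Q$ and $0\le w_m\le V$. Also by induction,
\begin{equation}\label{eq:means}
\E Y_m=q_m-q_{m-1},\qquad \E\hQ_m=q_m,\qquad \E D_m=w_m-w_{m-1}.
\end{equation}
Indeed, all three are immediate for $m=1$. For $m\ge2$, the first follows from the third at level $m-1$, and the second by telescoping. For the third, both lines of \eqref{eq:D} have mean $q_m(x,a)-q_{m-1}(x,b)$ given $a$ and $b$.

Call a run of $\alg{Select}_m(x)$ \emph{good} if, at each stage $l$, each of its medians $\tQ(a)$ is within $\sigma_l$ of $q_l(x,a)$.

\begin{lemma}[\alg{Switchback}]\label{lem:switch}
For every state $x$ and every $m\ge1$:
\begin{enumerate}
\item[(a)] A run of $\alg{Select}_m(x)$ is good with probability at least $1-p_m$. In a good run, each stage $l$ starts with $a^\star\in B\subseteq A_l(x)$, and the output lies in $A_{m+1}(x)$.
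\item[(b)] $V(x)-w_m(x)\le\gamma^m\big(1+\sum_{k=1}^m\frac1{2k^2}\big)\le2\gamma^m$.
\item[(c)] $\|D_m(x)\|\le s_m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume the claims at all lower levels, noting that (b) holds at level $0$. Then $\|Y_1\|\le1\le s_1$ and $\|Y_l\|\le\gamma s_{l-1}\le s_l$ for $2\le l\le m$, so Lemma~\ref{lem:sum} applies to $\hQ_1,\dots,\hQ_m$. Moreover,
\begin{equation}\label{eq:bias}
0\le Q-q_l=\gamma P(V-w_{l-1})\le2\gamma^l\qquad(1\le l\le m).
\end{equation}

(a) There are at most $Km$ medians, and each misses with probability at most $p_m/(Km)$. In a good run, \eqref{eq:bias} puts the medians of stage $l$ within $3\gamma^l$ of $Q$, so Lemma~\ref{lem:prune} applies at every stage.

(b) A good run returns either $a^\star$ or an action whose median at stage $m$ is at least that of $a^\star$. In both cases its output $a$ has $q_m(x,a)\ge q_m(x,a^\star)-2\sigma_m$. Any other run loses at most $1$. Since $p_m\le\sigma_m$,
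\[
V(x)-w_m(x)\le(Q-q_m)(x,a^\star)+3\sigma_m=\gamma P(V-w_{m-1})(x,a^\star)+\frac{\gamma^m}{2m^2},
\]
and (b) follows from (b) at level $m-1$.

(c) The case $m=1$ is clear. For $m\ge2$, let $a'$ be either of the two actions drawn in \eqref{eq:D}. By (a), it lies in $A_m(x)$ except with probability at most $p_{m-1}\le\sigma_{m-1}^2$. Hence $\|V(x)-Q(x,a')\|\le16\gamma^{m-1}+\sigma_{m-1}$. Adding the bias \eqref{eq:bias} and the standard deviation gives
\[
\|\hQ_{m-1}(x,a')-V(x)\|\le18\gamma^{m-1}+\tfrac32\sigma_{m-1}\le20\gamma^{m-1}.
\]
By the triangle inequality, $\|D_m(x)\|\le\gamma s_{m-1}+40\gamma^{m-1}=s_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cons}}
Let both planners run to completion. By Lemma~\ref{lem:cairn}, the error of \alg{Cairn} is at most $2\gamma^H\le\eps$, except with probability $\delta/3$. By \eqref{eq:means} and Lemmas~\ref{lem:sum} and~\ref{lem:switch}(c), \alg{Switchback} is within $\eps/2$ of $w_H(x_0)$, except with probability $\delta/3$. By Lemma~\ref{lem:switch}(b), $w_H(x_0)$ is within $\eps/2$ of $V(x_0)$. So both answers are $\eps$-accurate with probability at least $1-2\delta/3$. \qed

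\section{Sample complexity}

\subsection{Proof of Theorem~\ref{thm:fin}}
It suffices to bound the cost of \alg{Cairn} on the event of Lemma~\ref{lem:cairn}. The level drops at every transition, so a state $x_j$ is called only at levels $m\le H-j$. When it is called, each ancestor $x_i$ is evaluating its action $a_i$ at some level $l\ge j-i$. Thus $a_i\in B_l(x_i)\subseteq A_{j-i}(x_i)$, and $x_j\in\cN_{2j}$.

There is at most one batch for each state, action, and level. Hence $t\le H^2(KN)^H$ and $\log(4t/\delta)\le C\Lambda$. Since $H\le C\Lambda$ and $N\kappa=\gamma^{-\beta}$, the cost is at most
\[
\sum_{j<H}|\cN_{2j}|\,K\sum_{m=1}^{H-j}C\Lambda^3\gamma^{-2m}\ \le\ C\Lambda^3\gamma^{-2H}\sum_{j<H}\gamma^{(2-\beta)j}.
\]
The last sum is at most $C$ if $\beta<2$, equals $H$ if $\beta=2$, and is at most $C\gamma^{(2-\beta)H}$ if $\beta>2$. Finally, $\gamma^{-H}\le C/\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:inf}}
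It suffices to bound the expected cost of \alg{Switchback}. Let $f_0=1$, and let $f_m(x)$ be one plus the expected cost of $D_m(x)$. The expected cost of $Y_m(x,a)$ is then $Pf_{m-1}(x,a)$. It is at least $m$, because $Y_m$ makes one oracle call and, if $m\ge2$, leads to a call of $Y_{m-1}$.

We bound $f$ by following a single path. A \emph{move} from $(x,m)$ is a triple $(a,l,m')$ with $0\le m'<l\le m$ and $a\in A_l(x)$, of one of two kinds:
\begin{itemize}
\item a \emph{free} move has $l=m$ and $m'=m-1$, and its price is $1$;
\item a \emph{paid} move requires $|A_l(x)|\ge2$, and its price is $m^{14}\gamma^{-2(l-m')}$.
\end{itemize}

\begin{lemma}\label{lem:move}
For all $x$ and $m\ge1$, \ $f_m(x)\le(1+C/m)\max_{\textup{moves}}\big[\textup{price}\cdot Pf_{m'}(x,a)\big]$.
\end{lemma}
\begin{proof}
Let $F\ge m$ be the maximum. A call to $D_m(x)$ runs \alg{Select} at $x$ at most twice, and makes at most $Cm^4$ calls to the $\hQ_l(x,\cdot)$ with $l\le m$. Each of these calls $Y_{m'+1}$ at most $Cm^8\gamma^{-2(l-m')}$ times for every $m'<l$. In particular, $D_m$ calls procedures $Y$ at $x$ at most $C^m$ times, so by induction its cost never exceeds $e^{Cm^2}$. The event that a run of \alg{Select} at $x$ is not good therefore adds at most $2e^{-(m-1)^3}e^{Cm^2}\le C$ to the expected cost.

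Say that a call to $\hQ_l(x,a')$ is \emph{legitimate} if $a'\in A_l(x)$ and $|A_l(x)|\ge2$. Comparing with the paid moves, its expected cost is at most $m\cdot Cm^8\cdot F/m^{14}=CF/m^5$. Say that the direct call to $Y_m(x,a)$ is legitimate if $a\in A_m(x)$. Comparing with the free moves, its expected cost is at most $F$. Legitimacy depends only on the arguments of a call, and each call uses fresh samples. So the legitimate calls together have expected cost at most $F+CF/m$.

If the runs of \alg{Select} at $x$ are good, all these calls are legitimate by Lemma~\ref{lem:switch}(a). Indeed, stage $l$ samples only when $|B|\ge2$, and $B\subseteq A_l(x)$. The selected actions lie in $A_m(x)$, and the second line of \eqref{eq:D} is used only when they are two distinct elements of $A_m(x)\subseteq A_{m-1}(x)$. Hence $f_m(x)\le C+F+CF/m$, and $F\ge m$ finishes the proof.
\end{proof}

\paragraph{The walk.}
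Fix $k\ge1$ and start from $x_0$ with $m_0=k$. From $(x_i,m_i)$, make a maximizing move $(a_i,l_i,m_{i+1})$ and draw $x_{i+1}$ from $(x_i,a_i)$. Stop at level $0$. Let $U$ be the number of paid moves, and let $\ell$ be the value of $l_i$ at the first one, with $\ell=0$ if $U=0$. By construction,
\begin{equation}\label{eq:mono}
l_{i+1}\le m_{i+1}<l_i\le k.
\end{equation}
So the differences $l_i-m_{i+1}$ of the paid moves sum to at most $\ell$. The levels $m_i$ are distinct, so $\prod_i(1+C/m_i)\le(ek)^C$. Iterating Lemma~\ref{lem:move} gives
\begin{equation}\label{eq:walk}
f_k(x_0)\le(ek)^C\;\E\big[k^{14U}\gamma^{-2\ell}\big].
\end{equation}

\paragraph{Its weight.}
For $1\le j\le k$, consider the policy that copies the walk, with the same transitions, as long as the walk is running and $a_i\in A_{j-i}(x_i)$, and that plays $a^\star$ from then on. The state $z_j$ it reaches at step $j$ is near-optimal. Running this policy inside the random subtree of \eqref{eq:d} gives $z_j$ the same law and makes $\omega(z_j)$ one term of that sum. Therefore
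\[
W=\sum_{j=1}^k\omega(z_j)\quad\text{satisfies}\quad \E W\le Ck\gamma^{-2dk}.
\]

Suppose that move $i$ is paid, and put $j=i+l_i$. By \eqref{eq:mono}, $j\le k$ and $l_{i'}\ge j-i'$ for all $i'\le i$, so $A_{l_{i'}}(x_{i'})\subseteq A_{j-i'}(x_{i'})$. Hence the path to $z_j$ copies the walk through move $i$, and every paid move $i'\le i$ contributes the factor $\gamma^{-2(j-i')}$ to $\omega(z_j)$. Apply this to the first paid move, and then to the last one, for which the numbers $j-i'$ are $U$ distinct positive integers. We get
\begin{equation}\label{eq:W}
W\ge\gamma^{-2\ell}\qquad\text{and}\qquad W\ge\gamma^{-2(1+\dots+U)}\ge\gamma^{-U^2}.
\end{equation}
Both bounds also hold when $U=0$, since $W\ge1$.

\paragraph{Conclusion.}
Let $\mu\in\{0,\frac12\}$ and $\lambda\in(0,\frac12]$. Constants may now depend on $\lambda$. By \eqref{eq:W} and $\ell\le k$,
\[
\gamma^{-2\ell}\le\gamma^{-2k(1-\mu)}W^\mu,\qquad
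k^{14U}\le W^\lambda\max_{u\ge0}k^{14u}\gamma^{\lambda u^2}\le W^\lambda e^{C\log^2k}.
\]
Insert these bounds in \eqref{eq:walk}. Jensen's inequality gives $\E W^{\mu+\lambda}\le(\E W)^{\mu+\lambda}$, so
\[
\gamma^{2k}f_k(x_0)\le e^{C\log^2(2k)}\,\gamma^{2k(\mu-d(\mu+\lambda))}.
\]
For $k\le H$ we have $\gamma^{k-1}>\eps/4$, so \alg{Switchback} calls $D_k(x_0)$ at most $Ck^4\gamma^{2k}\eps^{-2}\log(1/\delta)$ times. Its expected cost is thus at most
\[
C\,\frac{\log(1/\delta)}{\eps^2}\sum_{k=1}^He^{C\log^2(2k)}\,\gamma^{2k(\mu-d(\mu+\lambda))}.
\]
If $d<1$, take $\mu=\frac12$ and $\lambda$ with $d(1+2\lambda)<1$. The sum is then bounded independently of $H$. For any admissible $d$ and any $\eta>0$, take $\mu=0$ and $\lambda$ with $2d\lambda<\eta$. The sum is then at most $C\gamma^{-\eta H}\le C\eps^{-\eta}$. \qed

\end{document}
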